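# On Matching the Best Fair Classifier under Unknown Data Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fair classification when every group in the training data may suffer from an unknown amount of under-representation and label bias, and the bias need not be identifiable. Measuring performance by balanced accuracy averaged over groups, we analyze the classifier that maximizes the Nash product of the groups' advantages over random guessing. Our main results are:

1. For any distribution and any convex hypothesis class, this classifier is unaffected by the bias and is at least as accurate as the best fair classifier trained on unbiased data.
2. No other stable rule has this guarantee. Its guarantee against unfair classifiers is also optimal, and requires randomization.
3. An adaptive reweighing algorithm attains these guarantees from finite samples. For $k$ groups, VC dimension $d$ and label signal strength $\sigma$, it uses $\tilde O((d+k)/(\sigma^2\epsilon^2))$ examples. Under strong bias, this is optimal up to logarithms.

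For the ordinary error rate under one-sided label bias, a one-parameter family of such classifiers dominates every equalized odds classifier. The biased data cannot always determine the remaining parameter.

## 1 Introduction

Fair classifiers are usually trained on data that carries the very bias they are meant to correct. Blum & Stangl [2] model this by discarding some examples of a disadvantaged group and flipping some of its positive labels. Sharma, Deshpande & Shah [1] audit standard fair classifiers in this model. They find that many of them lose to plain logistic regression trained on unbiased data. Reweighing [4], adaptive reweighing [5] and exponentiated gradients [6] are the exceptions in their experiments. They also observe that the deterministic variant of the last method is unstable, and suggest that randomness may help.

Their theory covers reweighing under under-representation alone. It bounds the loss within a factor $16/\alpha^3$ of the optimum, where $\alpha$ is the ratio of the smallest to the largest subgroup probability. This leaves open the question behind their comparison: *Is there a classifier that does not react to the bias at all, and still does as well as a fair classifier trained on the right data?*

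The main obstacle is that label bias weakens each group's signal by a different unknown factor. A classifier shared by the groups must trade them off, and the data does not reveal the correct exchange rate. We show that the exchange rate is not needed to compete with fair classifiers.

**Our Contributions:**

- The Nash classifier is exactly stable and matches the balanced accuracy of every fair classifier (Theorem 1). This needs no unbiased group, no equal base rates, and no bound on the amount of bias. If the optimal classifier is fair, its balanced accuracy is recovered in every group.
- The Nash classifier is the only stable rule with this property (Theorem 2). Its bound against unfair classifiers is tight, and deterministic classifiers can be worse by an unbounded factor (Theorem 3).
- For the ordinary error rate, we reduce recovery to the choice of one scalar, and show that this scalar is not always identifiable (Theorem 4).
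- We give an algorithm that needs only a weighted classification oracle and adapts to the unknown bias (Theorem 5). We also prove a nearly matching lower bound (Theorem 6).

Section 2 reviews related work and Section 3 fixes the model. Sections 4 and 5 state the population and finite-sample theorems, and Section 6 discusses them. The algorithm and the proofs are in the appendices.

## 2 Related Work

Blum & Stangl [2] prove that equal opportunity constraints recover the Bayes classifier on a stylized distribution, for a region of bias parameters. The closest result to ours is by Sharma & Deshpande [3], who extend recovery to general distributions and hypothesis classes. They require an unbiased group, equal base rates, an optimal classifier that is both fair and robust, and conditions on the bias. These works concern the error rate, for which Theorem 4 shows that some extra condition is unavoidable. Maity et al. [7] and Asiaee & Aryan [8] study fairness constraints when subgroup proportions shift and labels stay correct.

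For a single population, Menon et al. [9] show that class-conditional noise acts affinely on the balanced error. Proposition 1(a) applies their observation to each group. Xu et al. [10] use a logarithm to turn the effect of noise into an additive constant. With several groups or sources, Wang et al. [11] and Scott & Zhang [12] correct the loss using known or estimated noise rates. Such rates are identifiable only under further assumptions [13].

The Nash product and its scale invariance are classical [14], as is the use of its first-order condition to bound total welfare [15]. Proportional fairness and bargaining have been proposed as fairness criteria for learning [16, 17, 18]. In particular, Ray Chaudhury et al. [17] note that scale invariance gives robustness to agents with poor data. What is new here is the comparison with classifiers trained on *unbiased* data, together with its converse and its sample complexity.

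Our algorithm applies online gradient descent [20] to the dual of an Eisenberg–Gale program [19], in the style of [5, 6]. Our lower bound uses moment matching with Chebyshev polynomials, as in [21].

## 3 Setup

Let $(X,S,Y)\sim D$, with group $S\in\{0,\dots,k-1\}$ and label $Y\in\{0,1\}$. Every subgroup has probability $p_{ys}=\Pr(Y=y,S=s)>0$, and $P_{ys}$ is the law of $X$ in it. A classifier $h:\mathcal X\to[0,1]$ gives the probability of predicting $1$. The group is observed during training and may or may not be part of $X$.

**Accuracy and fairness.** Write $\mathrm{TPR}_s(h)=\mathbb E_{P_{1s}}h$ and $\mathrm{FPR}_s(h)=\mathbb E_{P_{0s}}h$. Define
$$J_s(h)=\mathrm{TPR}_s(h)-\mathrm{FPR}_s(h),\qquad J(h)=\sum_s w_sJ_s(h).$$
The weights $w_s>0$ sum to one and are given to the learner. They may be population shares or $1/k$, for example. The balanced accuracy in group $s$ is $(1+J_s)/2$, and *optimal* means maximizing $J$.

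We call $(J_s(h))_s$ the *profile* of $h$. A classifier is *fair at level $v$* if $J_s(h)=v$ for all $s$. Equalized odds means that both TPR and FPR agree across groups, so every equalized odds classifier is fair in this sense. Equal opportunity means that TPR agrees across groups.

**Data bias.** An example of subgroup $(y,s)$ is kept with probability $\beta_{ys}\in(0,1]$. Its label is then flipped with probability $\nu_{ys}$, where $\nu_{0s}+\nu_{1s}<1$. Let $\tilde D$ be the resulting distribution, $Q_{ys}$ its subgroup laws, and $\tilde J_s$ the analogue of $J_s$ under $\tilde D$.

The bias is *one-sided* if all $\nu_{0s}=0$. The model of [1, 2] is the one-sided case with $k=2$ and group $1$ untouched. Its parameters are $(\beta_{\rm pos},\beta_{\rm neg},\nu)=(\beta_{10},\beta_{00},\nu_{10})$.

**Proposition 1.**

*(a) There are numbers $1\ge a_s>b_s\ge0$ such that*
$$Q_{1s}=a_sP_{1s}+(1-a_s)P_{0s},\qquad Q_{0s}=b_sP_{1s}+(1-b_s)P_{0s}.$$
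*Hence $\tilde J_s=\sigma_sJ_s$, where $\sigma_s=a_s-b_s\in(0,1]$. For one-sided bias, $a_s=1$.*

*(b) Conversely, any such numbers, together with any positive subgroup probabilities for $\tilde D$, arise from some bias.*

We call $\sigma_s$ the *signal strength* of group $s$. Our examples use the following bias on a group with base rate $1/2$:
$$\beta_{\rm pos}=1-\frac\sigma2,\qquad \beta_{\rm neg}=\frac\sigma2,\qquad \nu=\frac{1-\sigma}{2-\sigma}.\tag{1}$$
For every $\sigma\in(0,1]$, it halves the mass carrying each label in that group. It gives $Q_{1s}=P_{1s}$ and $Q_{0s}=\sigma P_{0s}+(1-\sigma)P_{1s}$.

## 4 Stability of the Nash Classifier: Under-Representation and Label Bias

Let $\mathcal F$ be a convex set of classifiers, such as all mixtures of a hypothesis class. In this section we consider distributions $D$ for which the set of profiles of $\mathcal F$ is compact and contains a strictly positive vector. The second condition holds whenever some fair classifier beats random guessing. Section 5 needs neither condition.

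A **Nash classifier** is any
$$h_{\rm Nash}\in\arg\max\Big\{\sum_s w_s\ln\tilde J_s(h)\;:\;h\in\mathcal F,\ \tilde J_s(h)>0\text{ for all }s\Big\}.$$
It is computed from the biased distribution alone. For a classifier with a nonnegative profile, let
$$M(h)=\Big(\sum_s w_s\sqrt{J_s(h)}\Big)^2=J(h)-\operatorname{Var}_{s\sim w}\sqrt{J_s(h)}.$$
Thus $M(h)$ is the true accuracy of $h$ minus a quadratic penalty for its unfairness.

**Theorem 1.** *For every $D$ and every bias, the following hold.*

1. *The set of Nash classifiers does not depend on the bias, and all of them have the same profile.*
2. *$J(h_{\rm Nash})\ge M(h)$ for every $h\in\mathcal F$ with a nonnegative profile. Consequently, $J(h_{\rm Nash})\ge J(h)$ for every fair $h\in\mathcal F$.*
3. *If some $h\in\mathcal F$ is fair at level $v\ge0$, then*
$$\sum_s w_s\big(J_s(h_{\rm Nash})-v\big)^2\le J(h_{\rm Nash})-v.$$

The proof, in Appendix B.2, combines scale invariance with first-order optimality. By part 3, the Nash classifier departs from fairness only when it gains accuracy by doing so. In particular, **if an optimal classifier on $D$ is fair, then the Nash classifier is both optimal and fair on $D$, under any bias.**

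If $\mathcal F$ allows an independent classifier for each group, the rule reduces to minimizing balanced error group by group, as in [9]. The substance of the theorem is for classes that couple the groups, such as group-blind classifiers.

**Remark 1.** Standard interventions do not have this guarantee. Take $\mathcal X=\{1,2,3\}$, two groups, $w_s=1/2$, all $p_{ys}=1/4$, and $0<\gamma<1/2$. Throughout the paper, write
$$f_1=\mathbf 1\{x=1\},\qquad f_2=\mathbf 1\{x\le2\}.$$
Let the positives of both groups have law $(1-\gamma,\gamma,0)$. Put the negatives of group $0$ at $x=2$ and those of group $1$ at $x=3$. The unique optimal classifier $f_1$ satisfies equalized odds and has error $\gamma/2$. By Theorem 1 it is the Nash classifier.

Now apply (1) to group $0$ with $\sigma=\gamma$. All reweighing factors of [4] equal one, and the equal opportunity constraint is vacuous. Both methods therefore maximize $2J_1+\gamma J_0$ and return $f_2$, which has error $1/4$. Equalized odds on $\tilde D$ forces $J_1=\gamma J_0$, and hence error at least $(1-\gamma)/4$.

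The next theorem shows that there is no alternative to the Nash rule. A *learner* here is any map from biased distributions to $\mathcal F$.

**Theorem 2.** *Suppose that, for every $D$ and every bias, a learner's output has $J$ at least that of every fair classifier in $\mathcal F$. Then its output has the Nash profile whenever*
$$\max_s\sigma_s\le\tfrac12\min_sJ_s(h_{\rm Nash}).$$
*If the profile of its output does not depend on the bias, then it always equals the Nash profile.*

The proof, in Appendix B.3, takes any other output and constructs a second explanation of the same data under which a fair classifier beats it.

We next turn to unfair competitors. Let $\mathrm{GM}(h)=\prod_sJ_s(h)^{w_s}$, which is at most $M(h)$. Maximizing the Nash product over deterministic classifiers guarantees $J\ge\mathrm{GM}(h)$ against each deterministic $h$ with a positive profile, by the AM–GM inequality. Both guarantees are tight, already in the model of [1].

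**Theorem 3.** *Let $k=2$, $w_s=1/2$ and $\rho\in(0,1)$. There are two instances of the Blum–Stangl model on three points with the same biased distribution and the following properties. In each, the optimal classifier $h^*$ has a positive profile whose entries have ratio $\rho^2$. Moreover:*

1. *Every $h:\mathcal X\to[0,1]$ has $J(h)\le M(h^*)$ in one of the instances.*
2. *Every $h:\mathcal X\to\{0,1\}$ has $J(h)\le\mathrm{GM}(h^*)$ in one of the instances.*

The proof is in Appendix B.4. On both instances, the Nash classifier retains at least half of the optimal $J$. A deterministic classifier retains at most a fraction $2\rho/(1+\rho^2)$ on one of them, and this tends to zero with $\rho$. This is a precise sense in which randomness helps under data bias, as suggested in [1].

Finally, we consider the error rate $\mathrm{err}(h)$ on $D$. Assume one-sided bias and take $w_s=\Pr(S=s\mid Y=0)$. Under the equal base rates assumed in [2, 3], these weights are the population shares. Suppose that $\mathcal F$ contains the constants and that its set of rate vectors $(\mathrm{TPR}_s,\mathrm{FPR}_s)_s$ is compact. For $r\in[0,1]$, the class
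$$\mathcal F_r=\{h\in\mathcal F:\mathrm{TPR}_s(h)=r\text{ for all }s\}$$
is determined by $\tilde D$, since $Q_{1s}=P_{1s}$. Let $h^{(r)}$ be its Nash classifier, or the constant $r$ if $\mathcal F_r$ has no positive profile.

**Theorem 4.**

1. *Each $h^{(r)}$ satisfies equal opportunity on $D$, and its rates do not depend on the bias.*
2. *If $h\in\mathcal F$ satisfies equalized odds with true positive rate $r$, then the overall false positive rate and the error rate of $h^{(r)}$ are at most those of $h$. If $h$ also minimizes the error in $\mathcal F$, then $h^{(r)}$ has the same rates as $h$ in every group.*
3. *There are two Blum–Stangl instances with the same $\tilde D$, the same group shares and the same base rate in all groups, whose error-minimizing classifiers are unique, satisfy equalized odds, and differ.*

The proof is in Appendix B.5. Part 3 shows that biased data cannot always determine the best $r$. Given the family $h^{(r)}$, however, $O(\epsilon^{-2}\ln(1/(\epsilon\delta)))$ unbiased examples suffice to come within $\epsilon$ of the best equalized odds error with probability $1-\delta$. This number depends on neither $\mathcal F$ nor $k$.

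## 5 Finite-Sample Theorems for Nash Reweighing

Let $\mathcal H$ be a class of binary classifiers that contains the constants and has VC dimension $d$. Put $\mathcal F=\mathrm{conv}(\mathcal H)$ and
$$V=\sup\{M(h):h\in\mathcal F,\ J_s(h)\ge0\text{ for all }s\}.$$
Then $V\ge J(h)$ for every fair $h\in\mathcal F$.

The learner receives $n_{ys}$ independent examples from each $Q_{ys}$, with total $N\ge1$. This covers an i.i.d. sample from $\tilde D$, by conditioning on its subgroup counts. Let $m_s=(1/n_{0s}+1/n_{1s})^{-1}$, with $m_s=0$ if either count is zero. For $\delta\in(0,1)$, define
$$\epsilon(d)=\min_{G}\left\{\sum_{s\notin G}w_s+\sqrt{d\sum_{s\in G}\frac{w_s^2}{\sigma_s^2m_s}}+\sum_{s\in G}w_s\sqrt{\frac{\ln(2k/\delta)}{\sigma_s^2m_s}}\right\},$$
where $G$ ranges over sets of groups with $m_s>0$. Below, $C$ and $c$ denote positive absolute constants.

**Theorem 5.** *Nash Reweighing (Appendix A) makes $N^2$ calls to a weighted classification oracle for $\mathcal H$ and uses no information about the bias. Its output $\hat h\in\mathcal F$ satisfies each of the following with probability at least $1-\delta$.*

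1. *$J(\hat h)\ge V-C\epsilon(d)$.*
2. *For any fixed $v\ge0$ at which some classifier in $\mathcal F$ is fair,*
$$\frac34\Big(\sum_sw_s\big(v-J_s(\hat h)\big)_+\Big)^2\le J(\hat h)-v+C\epsilon(d+k).$$

The proof, in Appendix B.6, compares the algorithm's weights with the unknown weights that would undo the bias.

The middle term of $\epsilon(d)$ is the usual uniform convergence bound for a learner that is told every $\sigma_s$. The last term does not involve $d$. Because of the minimum over $G$, a group whose data has been destroyed costs only $O(w_s)$, even though the algorithm does not know which group this is.

With $w_s=1/k$, equal subgroup counts and all $\sigma_s\ge\sigma$, both $\epsilon(d)$ and $\epsilon(d+k)$ are
$$O\left(\sqrt{\frac{d+k\ln(2k/\delta)}{\sigma^2N}}\right).$$

**Theorem 6.** *Let $w_s=1/k$, $n_{ys}=N/(2k)$, $d\ge3$, $L=\lceil\log_2k\rceil+2$ and $0<\sigma\le1/(32L^2)$. For every learning algorithm, there is an instance on $d$ points with one-sided bias and all $\sigma_s\ge\sigma$ such that the following holds. The optimal classifier $h^*$ satisfies equalized odds, and with probability at least $1/8$,*
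$$J(h^*)-J(\hat h)\ge c\min\left\{1,\frac{\sqrt d+\sqrt k/L^2}{\sigma\sqrt N}\right\}.$$

The proof is in Appendix B.7. A learner that knows the bias needs only $O(d/(\sigma^2\epsilon^2))$ examples in this setting, by maximizing the empirical version of $\sum_sw_s\tilde J_s/\sigma_s$. Up to logarithms, the cost of not knowing the bias is therefore to replace $d$ by $d+k$.

## 6 Discussion

### 6.1 Comparison with the Reweighing Bound

Take $k=2$, $w_s=1/2$ and $\alpha=p_{\min}/p_{\max}$. Every classifier satisfies
$$2p_{\min}(1-J(h))\le\mathrm{err}(h)\le2p_{\max}(1-J(h)).$$
We also have $V\ge2J(h)-1$ for all $h\in\mathcal F$. For a nonnegative profile this follows from $M(h)\ge J(h)^2$. Otherwise $J(h)<1/2$, while $V\ge0$. Theorem 5 therefore gives
$$\mathrm{err}(\hat h)\le\frac2\alpha\inf_{h\in\mathcal F}\mathrm{err}(h)+C\epsilon(d).$$
For the 0–1 loss, this compares with the factor $16/\alpha^3$ in [1], and it also holds under label bias.

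### 6.2 Practical Recommendations

Nash Reweighing can be wrapped around any base classifier that accepts sample weights. It balances the observed labels within each group, then moves each group's weight towards the inverse of its measured advantage.

An audit should not read a low $\tilde J_s$ as proof that the classifier serves group $s$ badly, since it may only reflect a small $\sigma_s$. The ratio $\tilde J_s(h)/\tilde J_s(h')$ between two classifiers is unaffected by the bias, and is the safer quantity to report.

## 7 Conclusion

Unknown under-representation and label bias do not prevent a learner from matching the balanced accuracy of the best fair classifier. Exactly one stable rule achieves this, and it can be learned at a nearly optimal rate.

There are limitations. The groups must be observed in training, and the bias may depend on an example only through its group and label. The output need not be exactly fair when the optimal classifier is unfair. The guarantee for the algorithm assumes an exact oracle, and we have not evaluated it empirically. Extending the results to bias that varies within groups remains open.

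## A Algorithm for Nash Reweighing

Let $\hat J_s(h)$ be the sample mean of $h$ on the observed positives of group $s$, minus its sample mean on the observed negatives. Set
$$c_s=\min\Big\{1,\sqrt{\ln(2k/\delta)/(2m_s)}\Big\}.$$
If $m_s=0$, take $\hat J_s=0$ and $c_s=1$.

> **Pseudocode 1: Nash Reweighing**
>
> 1. Set $T=N^2$, $\eta=N^{-1/2}$ and $u_{1,s}=1$ for all $s$.
> 2. For $t=1,\dots,T$:
>    - Choose $h_t\in\mathcal H$ maximizing $\sum_sw_su_{t,s}\hat J_s(h)$.
>    - Set $g_{t,s}=\hat J_s(h_t)+c_s-1/u_{t,s}$.
>    - Set $u_{t+1,s}=\max\{1,\,u_{t,s}-\eta g_{t,s}\}$.
> 3. Return $\hat h=\frac1T\sum_th_t$.

Choosing $h_t$ is weighted error minimization. Each example of subgroup $(y,s)$ with $m_s>0$ has weight $w_su_{t,s}/n_{ys}$.

## B Proofs

### B.1 Proof of Proposition 1

Fix $s$. Let $\mu_{yy'}$ be the probability that an example lies in subgroup $(y,s)$, is kept, and receives label $y'$. The bias is independent of $X$ given $(Y,S)$, so the mixture formulas hold with
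$$a_s=\frac{\mu_{11}}{\mu_{11}+\mu_{01}},\qquad b_s=\frac{\mu_{10}}{\mu_{10}+\mu_{00}}.$$
The inequality $a_s>b_s$ is equivalent to $\mu_{11}\mu_{00}>\mu_{10}\mu_{01}$, and hence to $\nu_{0s}+\nu_{1s}<1$. One-sided bias has $\mu_{01}=0$. This proves (a).

For (b), let $\tilde p_{ys}$ be the desired subgroup probabilities, and set
$$(\mu_{11},\mu_{01},\mu_{10},\mu_{00})=\kappa\big(a_s\tilde p_{1s},\,(1-a_s)\tilde p_{1s},\,b_s\tilde p_{0s},\,(1-b_s)\tilde p_{0s}\big).$$
Take $\beta_{ys}=(\mu_{y0}+\mu_{y1})/p_{ys}$ and $\nu_{ys}=\mu_{y,1-y}/(\mu_{y0}+\mu_{y1})$. These are valid parameters when $\kappa>0$ is small enough, with the same $\kappa$ for all groups. ∎

### B.2 Proof of Theorem 1

By Proposition 1, $\tilde J_s$ and $J_s$ have the same sign. On positive profiles,
$$\sum_sw_s\ln\tilde J_s(h)=\sum_sw_s\ln J_s(h)+\sum_sw_s\ln\sigma_s.$$
So the maximizers do not depend on the bias. By compactness, $\prod_sx_s^{w_s}$ attains a positive maximum over nonnegative profiles $x$. The maximizing profile is unique, by strict concavity of the logarithm. Call it $x$. This proves part 1.

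Let $y$ be any profile. For small $\lambda>0$, the profile $(1-\lambda)x+\lambda y$ is positive. Differentiating the objective at $\lambda=0$ gives
$$\sum_sw_s\frac{y_s}{x_s}\le1.\tag{2}$$
If $y\ge0$, Cauchy–Schwarz gives
$$\Big(\sum_sw_s\sqrt{y_s}\Big)^2\le\Big(\sum_sw_s\frac{y_s}{x_s}\Big)\Big(\sum_sw_sx_s\Big)\le J(h_{\rm Nash}).$$
Fair classifiers at negative levels are beaten because $x>0$. This proves part 2.

For part 3, use $0<x_s\le1$ and then (2) with $y_s=v$:
$$\sum_sw_s(x_s-v)^2\le\sum_sw_s\frac{(x_s-v)^2}{x_s}=J(h_{\rm Nash})-2v+v\sum_sw_s\frac v{x_s}\le J(h_{\rm Nash})-v.\qquad∎$$

### B.3 Proof of Theorem 2

Let $x$ be the Nash profile under $D$, and put $\xi=\frac12\min_sx_s$. Suppose all $\sigma_s\le\xi$. Let $y$ be the profile, under $D$, of the learner's output on $\tilde D$.

Put $\lambda=\xi/2$ and $z=(1-\lambda)x+\lambda y$. By convexity, $z$ is the profile of some $h\in\mathcal F$. Since $|x_s-y_s|\le2$, we have $\xi\le z_s\le1$. Hence $\ell_s=\xi/z_s$ lies in $[\sigma_s,1]$.

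Choose an interval $[b_s',a_s']\subseteq[0,1]$ of length $\ell_s$ that contains $[b_s,a_s]$. Let $D'$ have the same subgroup probabilities as $D$, with subgroup laws
$$P'_{1s}=a'_sP_{1s}+(1-a'_s)P_{0s},\qquad P'_{0s}=b'_sP_{1s}+(1-b'_s)P_{0s}.$$
Then $Q_{1s}$ and $Q_{0s}$ are mixtures of these two laws, with weights $(a_s-b'_s)/\ell_s>(b_s-b'_s)/\ell_s$ on $P'_{1s}$. By Proposition 1(b), $\tilde D$ is also a biased version of $D'$.

Under $D'$, coordinate $s$ of every profile is multiplied by $\ell_s$. So $D'$ meets the conditions of Section 4, and $h$ is fair at level $\xi$ under it. The learner's guarantee for $D'$ gives $\sum_sw_s\ell_sy_s\ge\xi$. Equivalently,
$$\sum_sw_s\,\varphi(y_s/x_s)\ge1,\qquad\text{where }\varphi(r)=\frac r{1-\lambda+\lambda r}.$$
The denominators here equal $z_s/x_s>0$. Where its denominator is positive, $\varphi$ is strictly concave. Thus $\varphi(r)\le1+(1-\lambda)(r-1)$, with equality only at $r=1$. Together with (2), this forces $y=x$.

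The last claim follows because every $D$ admits a bias with all $\sigma_s\le\xi$. ∎

### B.4 Proof of Theorem 3

We use the following construction here and in B.7. Let $\mathcal X=\{1,2,3\}$, with all subgroups equally likely and all positives uniformly distributed. For $a,b\in[0,1/3]$, define the law
$$\Gamma(a,b)=\big(\tfrac13-a,\ \tfrac13+a-b,\ \tfrac13+b\big).$$
If the negatives of group $s$ have this law, then $J_s(f_1)=a$ and $J_s(f_2)=b$. Bias (1) turns $\Gamma(a,b)$ into $\Gamma(\sigma a,\sigma b)$.

Every classifier has $J_s(h)=(h(1)-h(2))a+(h(2)-h(3))b$. Therefore
$$J(h)\le(1-\theta)J(f_1)+\theta J(f_2),\qquad\text{where }\theta=h(2).\tag{3}$$

Let $\kappa=1/3$. In both instances, group $1$ is unbiased and its negatives have law $\Gamma(\kappa\rho^2,\kappa\rho)$. Group $0$ receives bias (1), as follows.

| Instance | Negatives of group 0 | $\sigma$ | Profile of $f_1$ | Profile of $f_2$ |
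|---|---|---|---|---|
| $D$ | $\Gamma(\kappa,\kappa\rho)$ | $\rho^2$ | $\kappa(1,\rho^2)$ | $\kappa(\rho,\rho)$ |
| $D'$ | $\Gamma(\kappa\rho^2,\kappa\rho^3)$ | $1$ | $\kappa\rho(\rho,\rho)$ | $\kappa\rho(\rho^2,1)$ |

The two biased distributions coincide. By (3), $f_1$ is optimal under $D$ and $f_2$ is optimal under $D'$.

If $\theta\ge1/2$, then under $D$,
$$J(h)\le\frac\kappa2\Big(\frac{1+\rho^2}2+\rho\Big)=\kappa\Big(\frac{1+\rho}2\Big)^2=M(f_1).$$
If $\theta=1$, then $J(h)\le\kappa\rho=\mathrm{GM}(f_1)$. The same calculations under $D'$, with $f_2$ in place of $f_1$, cover $\theta\le1/2$ and $\theta=0$. ∎

### B.5 Proof of Theorem 4

Part 1 follows from $Q_{1s}=P_{1s}$ and Theorem 1(1), since $\mathrm{FPR}_s=r-J_s$ on $\mathcal F_r$.

For part 2, our choice of $w$ makes the overall false positive rate equal to $r-J$ on $\mathcal F_r$. The error there is
$$\Pr(Y=1)(1-r)+\Pr(Y=0)(r-J).$$
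The classifier $h$ lies in $\mathcal F_r$ and is fair at some level $v$. If $v>0$, Theorem 1(2) gives $J(h^{(r)})\ge v$. If $v\le0$, then $J(h^{(r)})\ge0\ge v$.

Suppose $h$ also minimizes the error. Then $J(h^{(r)})=v\ge0$. If $\mathcal F_r$ has a positive profile, Theorem 1(3) shows that $h^{(r)}$ and $h$ have the same profile. Otherwise both profiles are zero. In either case their rates agree.

For part 3, take two equally likely groups with base rate $2/5$ on $\mathcal X=\{1,2,3\}$. In both instances, all positives have law $(0.2,0.7,0.1)$ and the negatives of group $1$ have law $(0.1,0.4,0.5)$. Group $0$ is as follows.

| Instance | Negatives of group 0 | $(\beta_{\rm pos},\beta_{\rm neg},\nu)$ |
|---|---|---|
| $D$ | $(0.1,0.6,0.3)$ | $(1/2,\,2/3,\,0)$ |
| $D'$ | $(0,0.5,0.5)$ | $(1,\,1/3,\,1/2)$ |

In both, group $0$ retains mass $0.1$ with label $1$ and mass $0.2$ with label $0$. The latter has law $(0.1,0.6,0.3)$ in both. So the biased distributions agree.

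The error minimizer predicts $1$ where twice the law of the positives, $(0.4,1.4,0.2)$, exceeds three times the pooled law of the negatives. The latter vector is $(0.3,1.5,1.2)$ under $D$ and $(0.15,1.35,1.5)$ under $D'$. The unique minimizers are therefore $f_1$ and $f_2$, respectively. They satisfy equalized odds, with common false positive rates $0.1$ and $0.5$. ∎

To justify the claim about unbiased examples, let $K=\lceil4/\epsilon\rceil$. Take an equalized odds classifier with true positive rate $r$. Mix it with the constant $0$ if $r\ge1/2$, and with the constant $1$ otherwise. A mixing weight of at most $2/K$ moves $r$ to a multiple of $1/K$, preserves equalized odds, and changes the error by at most $\epsilon/2$. By part 2, it then suffices to select among the $K+1$ classifiers $h^{(j/K)}$ to within $\epsilon/2$. Hoeffding's inequality and a union bound give the stated sample size.

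### B.6 Proof of Theorem 5

We use the following standard bound, under the usual measurability conventions. For independent $X_i$ and fixed reals $\omega_i$, with probability at least $1-\delta'$,
$$\sup_{h\in\mathcal F}\Big|\sum_i\omega_i\big(h(X_i)-\mathbb Eh(X_i)\big)\Big|\le C\|\omega\|_2\sqrt{d+\ln(1/\delta')}.\tag{4}$$
The supremum equals the one over $\mathcal H$. Its expectation is bounded by symmetrization and Dudley's inequality, using VC covering numbers for the measure with masses $\omega_i^2/\|\omega\|_2^2$ [22, Chapter 8]. McDiarmid's inequality gives the tail.

**Step 1: Preliminaries.** Let $\epsilon=\epsilon(d)$ for part 1 and $\epsilon=\epsilon(d+k)$ for part 2. Let $G$ attain the minimum. Removing a group with $\sigma_s^2m_s\le\ln(2k/\delta)$ from $G$ does not increase the objective, so assume $G$ has no such group.

For $s\in G$ we then have $c_s<\sigma_s$. Also $c_s^2\ge1/N$, because $m_s\le N/4$. Since $G=\emptyset$ is allowed in the minimum, it follows that
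$$N^{-1/2}\le\sum_{s\notin G}w_s+\sum_{s\in G}\frac{w_sc_s}{\sigma_s}\le\epsilon\le1,\qquad\sum_{s\in G}\frac{w_s}{\sigma_s^2}\le N\sum_{s\in G}\frac{w_sc_s^2}{\sigma_s^2}\le N\epsilon.\tag{5}$$

Fix a competitor $h^*\in\mathcal F$ with nonnegative profile $(J_s^*)_s$, and write $M=M(h^*)$. Put $y_s(h)=\hat J_s(h)+c_s$, which lies in $[-1,2]$.

If $c_s<1$, Hoeffding's inequality gives $y_s(h^*)\ge\sigma_sJ^*_s$ except with probability $e^{-2m_sc_s^2}=\delta/(2k)$. If $c_s=1$, then $y_s(h^*)\ge0$ always. So with probability at least $1-\delta/2$,
$$y_s(h^*)\ge0\ \text{ for all }s,\qquad y_s(h^*)\ge\sigma_sJ_s^*\ \text{ for }s\in G.\tag{6}$$
We work on this event.

**Step 2: Regret.** We have $|g_{t,s}|\le2$. For every $u_s\ge1$, the update satisfies
$$(u_{t+1,s}-u_s)^2\le(u_{t,s}-u_s)^2-2\eta g_{t,s}(u_{t,s}-u_s)+4\eta^2.$$
Summing over $t$ and $s$ gives, simultaneously for all $u\in[1,\infty)^k$,
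$$\frac1T\sum_{t,s}w_sg_{t,s}(u_{t,s}-u_s)\le R(u):=\frac{\sum_sw_s(u_s-1)^2}{2\eta T}+2\eta.$$
Substituting $g_{t,s}=y_s(h_t)-1/u_{t,s}$ and rearranging,
$$\sum_sw_su_sy_s(\hat h)\ge\frac1T\sum_{t,s}w_s\Big(u_{t,s}y_s(h_t)+\frac{u_s}{u_{t,s}}\Big)-1-R(u).$$
By the choice of $h_t$, replacing it with $h^*$ cannot increase the right side. The AM–GM inequality and (6) then give
$$\sum_sw_su_sy_s(\hat h)\ge2\sum_sw_s\sqrt{u_sy_s(h^*)}-1-R(u).\tag{7}$$

**Step 3: Undoing the bias.** Let $\mu=\max\{M,\epsilon\}\in(0,1]$ and let $q\in[1,4]^k$ be arbitrary. Choose $u_s=q_s/(\mu\sigma_s)\ge1$ for $s\in G$, and $u_s=1$ otherwise. By (5),
$$\mu R(u)\le\frac{8N\epsilon}{\mu N^{3/2}}+\frac2{\sqrt N}\le10\epsilon.$$
Multiply (7) by $\mu$. On the left, the groups outside $G$ contribute at most $2\epsilon$, and the terms $c_s$ for $s\in G$ contribute at most $4\epsilon$. Using (6) on the right,
$$\sum_{s\in G}w_sq_s\frac{\hat J_s(\hat h)}{\sigma_s}\ge2\sqrt\mu\sum_{s\in G}w_s\sqrt{q_sJ_s^*}-\mu-16\epsilon.$$
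For any vector $q\ge0$, define
$$Z(q)=\sup_{h\in\mathcal F}\Big|\sum_{s\in G}w_sq_s\Big(\frac{\hat J_s(h)}{\sigma_s}-J_s(h)\Big)\Big|.$$
Replacing $\hat J_s/\sigma_s$ by $J_s$ costs at most $Z(q)$. Extending both sums to all groups then costs $O(\epsilon)$. Since $M\le\mu\le M+\epsilon$, we obtain for all $q\in[1,4]^k$
$$\sum_sw_sq_sJ_s(\hat h)\ge2\sqrt M\sum_sw_s\sqrt{q_sJ_s^*}-M-Z(q)-C\epsilon.\tag{8}$$

**Step 4: Accuracy.** For any set $B$ of groups, $Z(\mathbf 1_B)$ has the form (4) with
$$\|\omega\|_2^2\le\sum_{s\in G}\frac{w_s^2}{\sigma_s^2m_s}.$$
Taking $\delta'=\delta/2$ gives $Z(\mathbf 1)\le C\epsilon$. Here the contribution of $\ln(1/\delta')$ is absorbed by the last term of $\epsilon$, since the $\ell_2$ norm is at most the $\ell_1$ norm.

Choose $h^*$ with $M\ge V-\epsilon$, and set $q=\mathbf 1$ in (8). This proves part 1.

**Step 5: Fairness.** Now take $\delta'=\delta2^{-k-1}$ and a union bound over all sets of groups. Since $\epsilon=\epsilon(d+k)$ in this part, we get $Z(\mathbf 1_B)\le C\epsilon$ for every $B$, with probability at least $1-\delta/2$.

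Let $h^*$ be fair at level $v$, so that $M=v$. Put
$$B=\{s:J_s(\hat h)<v\},\qquad\Delta=\sum_{s\in B}w_s\big(v-J_s(\hat h)\big)\le2,\qquad\tau=\Delta/2.$$
For $q=(\mathbf 1+\tau\mathbf 1_B)^2$ we have $Z(q)\le Z(\mathbf 1)+3Z(\mathbf 1_B)\le C\epsilon$. So (8) reads
$$J(\hat h)+(2\tau+\tau^2)\sum_{s\in B}w_sJ_s(\hat h)\ge v+2\tau v\sum_{s\in B}w_s-C\epsilon.$$
Hence $J(\hat h)-v+C\epsilon\ge2\tau\Delta-\tau^2=\frac34\Delta^2$. ∎

### B.7 Proof of Theorem 6

We prove the two terms separately. The larger of the two bounds implies the theorem. Call $J(h^*)-J(\hat h)$ the *regret*.

**The term in $d$.** Use $d'=2\lfloor d/2\rfloor$ points $(i,\pm)$, with $1\le i\le d'/2$. All groups are identical, so every classifier satisfies equalized odds. Positives are uniform. Negatives put mass $(1\mp\gamma\omega_i)/d'$ on $(i,\pm)$, where the $\omega_i$ are independent uniform signs and
$$\gamma=\min\Big\{\frac12,\sqrt{\frac{d'}{16\sigma^2N}}\Big\}.$$
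Apply bias (1) to every group. We have
$$J(h)=\frac\gamma{d'}\sum_i\omega_i\big(h(i,+)-h(i,-)\big),$$
so the optimum is $\gamma/2$ and the regret is at most $\gamma$.

Changing one sign changes the law of one observed negative by $\chi^2$-divergence at most $16\sigma^2\gamma^2/d'$. There are $N/2$ observed negatives, so the KL divergence between the samples is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Therefore $\mathbb E[\omega_i(\hat h(i,+)-\hat h(i,-))]\le1/2$ for each $i$, and the expected regret is at least $\gamma/4$. For some $\omega$, the regret is then at least $\gamma/8$ with probability at least $1/7$.

**The term in $k$.** We use the construction of B.4 and give the other points zero mass. We build two priors on instances that favor different classifiers but produce nearly the same data.

*A signed measure.* Let $z_0,\dots,z_L$ be the extreme points of the degree-$L$ Chebyshev polynomial on $[1/(16L^2),1]$. Let $\ell_i$ be the Lagrange basis polynomials for these nodes, and put $\Lambda=\sum_i|\ell_i(0)|$.

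The signs of $\ell_i(0)$ alternate, as do the values $\pm1$ of the Chebyshev polynomial at the nodes. So $\Lambda$ is the absolute value of that polynomial at $0$:
$$\Lambda=\cosh\Big(2L\operatorname{artanh}\frac1{4L}\Big)\le\cosh\Big(2\operatorname{artanh}\frac14\Big)=\frac{17}{15}.$$
The inequality uses convexity of $\operatorname{artanh}$ on $[0,1)$.

Put $\tau_i=\ell_i(0)/\Lambda$. Interpolating the monomials $1,z,\dots,z^L$ at zero shows that $\sum_i\tau_i=1/\Lambda$ and
$$\sum_i|\tau_i|=1,\qquad\sum_{i:\tau_i<0}|\tau_i|\le\frac1{17},\qquad\sum_i\tau_iz_i^j=0\quad(1\le j\le L).\tag{9}$$

*The priors.* Let $n=N/(2k)$, and set
$$v=\min\Big\{\frac16,\frac1{144L^2\sigma\sqrt n}\Big\},\qquad t=16L^2\sigma v\le\frac1{9\sqrt n}.$$
Define two types of groups, with $(a_+,b_+)=(2,1)$ and $(a_-,b_-)=(1,2)$. Each group independently draws an index $i$ with probability $|\tau_i|$.

- Under prior I, its type is $\zeta=\operatorname{sign}\tau_i$. Its negatives have law $\Gamma(v,\,vb_\zeta/a_\zeta)$, and it receives bias (1) with strength $tz_ia_\zeta/v$.
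- Under prior II, its type is $\zeta=-\operatorname{sign}\tau_i$. Its negatives have law $\Gamma(va_\zeta/b_\zeta,\,v)$, and it receives bias (1) with strength $tz_ib_\zeta/v$.

These laws are valid because $2v\le1/3$. All strengths lie in $[\sigma,32L^2\sigma]\subseteq[\sigma,1]$. Under either prior, the observed positives are uniform and the observed negatives have law $\Gamma(tz_ia_\zeta,\,tz_ib_\zeta)$.

*The samples are close.* With respect to the uniform law, the observed negatives have density $1+tz_i\psi_\zeta$, where
$$\psi_+=3(-2,1,1),\qquad\psi_-=3(-1,-1,2).$$
Both functions have mean $0$ and second moment $18$.

Let $e_j^\pm$ be the $j$-th elementary symmetric polynomial in $\psi_\pm(X_1),\dots,\psi_\pm(X_n)$. For one group, the difference between the densities of its $n$ negatives under the two priors is
$$\sum_i\tau_i\Big[\prod_{l=1}^n\big(1+tz_i\psi_+(X_l)\big)-\prod_{l=1}^n\big(1+tz_i\psi_-(X_l)\big)\Big]=\sum_{j>L}t^j\Big(\sum_i\tau_iz_i^j\Big)(e_j^+-e_j^-).$$
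The term $j=0$ cancels, and the terms $1\le j\le L$ vanish by (9).

For each fixed sign, the $e_j^\pm$ are orthogonal under the uniform product law, with squared norms $\binom nj18^j$. Also $|\sum_i\tau_iz_i^j|\le1$ and $18nt^2\le1/4$. So the $L^2$ norm of the difference is at most
$$2\Big(\sum_{j>L}4^{-j}\Big)^{1/2}\le2^{1-L}.$$
The total variation distance for one group is thus at most $2^{-L}$. The groups are independent, so for the whole sample it is at most $k2^{-L}\le1/4$.

*The priors require different answers.* Under prior I, $f_1$ satisfies equalized odds and $J(f_1)=v$. Let $\phi$ be the fraction of groups of type $-$. By (9) and Markov's inequality, $\phi\le1/4$ with probability at least $13/17$. On that event,
$$J(f_2)=v\Big(\frac{1-\phi}2+2\phi\Big)\le\frac{7v}8.$$
By (3), $f_1$ is then optimal and the regret is at least $\hat h(2)\,v/8$. Symmetrically, under prior II, with probability at least $13/17$ the classifier $f_2$ is optimal, satisfies equalized odds, and the regret is at least $(1-\hat h(2))\,v/8$.

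Suppose an algorithm had regret below $v/16$ with probability at least $7/8$ on all these instances. Under prior I, it would have $\hat h(2)<1/2$ with probability at least $\frac{13}{17}\cdot\frac78>\frac23$. Under prior II, the same event would have probability below $1/3$. This contradicts the total variation bound of $1/4$.

Hence on some instance the regret is at least $v/16$ with probability at least $1/8$. Since $v\ge c\min\{1,\sqrt k/(L^2\sigma\sqrt N)\}$, the proof is complete. ∎
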